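# SELECTION AMONG BLIND RULES: Global Convergence to Equilibrium under Gradual Selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks whether selection can bring about Nash equilibrium when it acts on rules which observe nothing but the date. For any finite action sets we construct one countable class of such 'blind' algorithmic rules, each a fixed schedule of mixed actions. In *every* N-player game on these action sets, with arbitrary real payoffs, the distribution of actions converges to a proper equilibrium. Convergence is along the whole sequence of dates, and the limit depends only on the game. We assume that frequencies change gradually and concentrate on rules with nearly the best cumulative payoff, both with a logarithmic tolerance. A population whose choices never affect its own payoff must also keep the mean length of its rules bounded.

The result covers two versions of fictitious play, the continuous-time replicator dynamics with dates of shrinking length, and the discrete replicator dynamics with vanishing intensity. It holds from every initial distribution on the class which satisfies a weak tail condition. We also show that no finite class is stable in this generality, and that the population of rules typically cannot settle down even though behaviour does.

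JEL Classification: C72, C73, D83.

Keywords: Evolution, Algorithmic Rules, Replicator Dynamics, Global Stability, Proper Equilibrium.

## 1. Introduction

### 1.1. Motivation

The attraction of an evolutionary justification of Nash equilibrium is that nobody has to understand the game. Individuals follow rules, successful rules spread, and equilibrium is supposed to emerge. When a rule is a fixed action, this fails in some very simple games.

Anderlini and Sabourian (1995) proposed to rescue the argument by letting rules be algorithms which can read the date. Their stability result rests on 'smart' types. A smart type carries a description of the whole evolutionary system, simulates it, and takes the action which grows fastest. The system must therefore be computable, and must contain a type made to its measure. They conjectured that no computable birth process can supply all such types, and they were right (Remark 1 below). Moreover, their conclusion allows play to move between different equilibria for ever.

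This leaves open the question which prompted their work. Is there one stock of rules, none of which knows the system it lives in, from which ordinary selection extracts an equilibrium of whichever game is being played? We show that there is. The rules need only the least information which Anderlini and Sabourian allow, namely the date. Neither the game nor the selection process has to be computable. Play converges to a single equilibrium, which is the same for all admissible initial conditions and selection processes.

### 1.2. Evolutionary and Learning Models

For fixed actions the negative results are strong. Fictitious play can cycle (Shapley 1964, Jordan 1993). No smooth uncoupled dynamics on mixed actions make Nash equilibrium stable in all games with a unique equilibrium (Hart and Mas-Colell 2003). Under the multi-population replicator dynamics only strict equilibria are asymptotically stable (see Vlatakis-Gkaragkounis et al. 2020). Milionis et al. (2023) give a topological obstruction for general dynamics on mixed actions. These results do not apply here, since our state is a distribution over infinitely many schedules.

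The general positive results redesign the way in which players adjust. Players test their regrets, search, or make calibrated forecasts (Foster and Young 2006, Hart and Mas-Colell 2006, Germano and Lugosi 2007, Kakade and Foster 2008). The conclusions typically concern approximate equilibrium, most dates, or generic games. Wang (2026) obtains global convergence from updates which run a clocked protocol in the players' mixed actions. Toonsi and Shamma (2025) stabilize a regular, completely mixed equilibrium locally by adding auxiliary states, chosen for the game, to the replicator equation. Wyeth et al. (2025) use oracles to obtain classes of agents which can model one another.

In the present paper the law of adjustment is a classical one, and no individual reacts to anything. Only the menu of rules is designed, once for all payoffs. We know of no earlier menu on which the replicator dynamics converge in every game.

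Several of our tools are borrowed. The replicator dynamics are a logit response to cumulative payoffs (Rustichini 1999, Hofbauer, Sorin and Viossat 2009). Payoff information can be passed through actions (Hart and Mansour 2010) and measured by small oscillations (Frihauf, Krstić and Başar 2012). We also use the geometry of the spherical scoring rule (see Gneiting and Raftery 2007), a perturbation due to Kohlberg and Mertens (1986), and the semi-algebraic structure of equilibrium (Blume and Zame 1994).

### 1.3. Outline of Model and Results

A natural first attempt is to let each rule guess the game and play an equilibrium of its guess. This meets three obstacles. Equilibrium play does not reveal the game, while visible experiments, however rare, prevent convergence. Each population is selected on its own payoffs, while its equilibrium mixture depends on those of others. Finally, a mixed equilibrium may be unstable, so that small errors in the guesses grow.

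Our rules have a succession of 'genes', each holding a guess. Time is divided into epochs. In each epoch one gene governs behaviour while the next is tested.

The tests are oscillations of vanishing size. We arrange them so that they select exactly as a full-scale experiment would at a lower intensity, whatever the current behaviour is. This removes the first obstacle. Some tests pass guesses from one population to another. Sending a message has a cost or benefit which could corrupt it. We encode messages as unit vectors, and at the correct messages this force is parallel to the message and does not turn it. This removes the second obstacle.

We do not remove the instability. Instead, each gene is retired before its error has had time to grow, and its successor does not inherit the error.

Section 2 sets out the model and Section 3 constructs the rules. Section 4 contains the stability results. Section 5 shows that turnover of rules is unavoidable, and Section 6 discusses the limits of the analysis. Appendix A states the results from real algebraic geometry which we use. Most proofs are in Appendices B and C.

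## 2. The Model

### 2.1. The Underlying Game and Blind Rules

There are $N\ge 2$ players. Player $i$ has a finite action set $\mathcal A_i$ with $A_i\ge2$ elements, and $\Delta_i$ is the set of his mixed actions. The action sets are fixed throughout. A *game* is any profile $\pi$ of real payoff functions. Each $\pi_i$ is extended multilinearly to $\prod_j\mathbb R^{\mathcal A_j}$. Player $i$ is a *dummy* if his payoff never depends on his own action. We write $\|\cdot\|$ for the Euclidean norm.

DEFINITION 1 *(Blind Rules): A class of blind rules for population $i$ is a countable set $\mathcal L_i$. Each $x\in\mathcal L_i$ has a length $|x|\in\mathbb N$ and a schedule $y_i^t(x)\in\Delta_i$, $t=1,2,\ldots$ The class is algorithmic if it is a decidable set of finite strings and one Turing machine computes $|x|$ and $y_i^t(x)$, as a vector of algebraic numbers, from $(x,t)$.*

A *path* is a sequence of probability distributions $P_i^t$ on $\mathcal L_i$, one for each population. The action frequencies and the payoffs along a path are

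$$Q_i^t=\sum_xP_i^t(x)\,y_i^t(x),\qquad \Pi_i^t(x)=\pi_i\big(y_i^t(x),Q_{-i}^t\big).$$

### 2.2. The Selection Process

We do not specify a law of motion. Instead we place three conditions on the path. The implied constants may depend on the game and on the path.

ASSUMPTION 1 *(Gradual Change): For each $i$, $\sum_x|P_i^{t+1}(x)-P_i^t(x)|=O(1/\log t)$.*

ASSUMPTION 2 *(Survival of the Fittest): For each $i$ there is a $\beta_i\in[0,1)$ such that the records $U_i^t(x)=\sum_{s<t}s^{-\beta_i}\Pi_i^s(x)$ satisfy*

$$\sup_xU_i^t(x)-\sum_xP_i^t(x)U_i^t(x)=O\big(t^{1-\beta_i}/\log t\big).\tag{1}$$

We call the left-hand side of (1) the *mean shortfall*. The total weight of past dates is of order $t^{1-\beta_i}$. Thus the rules now present must have done nearly as well on average as the best rule. Nothing is required of their current or future payoffs.

Assumption 2 does not restrict a dummy population, whose behaviour may nevertheless matter to others. This is the only reason for the last condition.

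ASSUMPTION 3 *(Dummies): If $i$ is a dummy, then $\sup_t\sum_xP_i^t(x)|x|<\infty$.*

## 3. The Rules

### 3.1. The Signature of a Game

We first describe what a gene tries to guess. Let $v_{i,0}$ be the uniform mixed action. Let $v_{i,1},\ldots,v_{i,A_i-1}$ be the differences between the first unit vector of $\mathbb R^{\mathcal A_i}$ and each of the others. For a multi-index $c=(c_1,\ldots,c_N)$ with $0\le c_j<A_j$, put

$$\pi_i[c]=\pi_i(v_{1,c_1},\ldots,v_{N,c_N}).$$

Let $M_i=\{c:c_i\neq0\}$ and, for $j\ne i$, let $M_{ij}=M_i\cap M_j$. Define $\theta_i=(\pi_i[c])_{c\in M_i}$ and its subvector $\theta_{ij}=(\pi_i[c])_{c\in M_{ij}}$.

The vector $\theta_i$ determines the payoff differences between $i$'s actions. It is zero exactly when $i$ is a dummy. The differences are independent of $j$'s mixed action exactly when $\theta_{ij}=0$. Otherwise we say that $j$ *influences* $i$.

Define Euclidean spaces by $\mathcal X_i^0=\{0\}$ and, for $r=1,\ldots,N$,

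$$\mathcal X_i^r=\mathbb R^{M_i}\oplus\bigoplus_{j\ne i}\big(\mathbb R^{M_{ij}}\otimes\mathcal X_j^{r-1}\big).$$

The coordinates of $\zeta\in\mathcal X_i^r$ are written $\zeta[c]$ in the first block and $\zeta[j,c,l]$ in the block of $j$. Here $l$ runs over the coordinates of $\mathcal X_j^{r-1}$. For a profile of vectors $\zeta_j\in\mathcal X_j^{r-1}$, let

$$h_i^r(\zeta)=\big(\theta_i,(\theta_{ij}\otimes\zeta_j)_{j\ne i}\big)\in\mathcal X_i^r.$$

DEFINITION 2 *(Signatures): Given $\pi$, set $z_i^0=0$ and $z_i^r=h_i^r(z^{r-1})/\|h_i^r(z^{r-1})\|$, with $z_i^r=0$ if $i$ is a dummy. The vector $z_i^N$ is the signature of $\pi$ for population $i$.*

Unless $i$ is a dummy, $z_i^r$ is a unit vector for every $r\ge1$. It records $i$'s incentives, together with what was recorded one step earlier by those who influence him.

### 3.2. From Signatures to Actions

For $\alpha\in(0,1/2]$, let $\Delta_i(\alpha)$ be the convex hull of the permutations of the probability vector proportional to $(1,\alpha,\ldots,\alpha^{A_i-1})$. Every coordinate of every point of $\Delta_i(\alpha)$ is at least $\alpha^{A_i}$.

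LEMMA 1 *(Choice of Equilibrium): There is a map $q(\pi,\alpha)$, semi-algebraic over the rationals, with the following properties.*

*(a) $q(\pi,\alpha)$ is a Nash equilibrium of $\pi$ when each player $i$ is confined to $\Delta_i(\alpha)$.*

*(b) $q_i(\pi,\alpha)$ depends on $\pi$ only through $z_i^N$.*

*(c) The limit $q^*(\pi)=\lim_{\alpha\to0}q(\pi,\alpha)$ exists and is a proper equilibrium of $\pi$.*

PROOF: See Appendix B.

The map $q$ is discontinuous in $\pi$, so an approximate signature has to be read with care. Define the slowly growing integers

$$m_k=2+\lfloor\log_2\log_2(k+1)\rfloor,\qquad k\ge1.$$

LEMMA 2 *(Decoders): There are maps $f_{i,k}:\mathcal X_i^N\to\Delta_i(1/m_k)$, computable at rational points uniformly in $k$, with the following property. For every game $\pi$ there is a $C$ such that, for all large $k$,*

$$\|\zeta-z_i^N\|\le k^{-1/8}\ \Longrightarrow\ \|f_{i,k}(\zeta)-q_i(\pi,1/m_k)\|\le m_k^C\,\|\zeta-z_i^N\|.\tag{2}$$

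PROOF: See Appendix B.

### 3.3. Genes, Tests and the Calendar

DEFINITION 3 *(Genes): A $k$-th gene for population $i$ is a list of $N$ registers $(\zeta_i^1,\ldots,\zeta_i^N)$. Register $\zeta_i^r$ is a point of the closed unit ball of $\mathcal X_i^r$ whose coordinates are multiples of $1/k$. The gene is blank if all its registers are zero. The class $\mathcal L_i$ consists of all sequences which specify a $k$-th gene for each $k\geq1$, with only finitely many not blank. The length $|x|$ is the position of the last gene which is not blank, or zero if there is none.*

A *test* consists of a multi-index $c$ and, for each population $j$, a multiplier $\phi_j$. A multiplier is either 1 or a designated coordinate of the gene being tested. The tests of *stage* $r$ are of two kinds.

1. For each $i$ and $c\in M_i$, there is a test with $\phi_i=\zeta_i^r[c]$.
2. For each $i$, each $j\ne i$, each $c\in M_{ij}$ and each coordinate $l$ of $\mathcal X_j^{r-1}$, there is a test with $\phi_i=\zeta_i^r[j,c,l]$ and $\phi_j=\zeta_j^{r-1}[l]$.

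All multipliers not mentioned equal 1. Let $J_r$ be the number of tests of stage $r$. Given a test, put $d_j=\phi_jv_{j,c_j}$. Put $\chi_j=1$ if $c_j=0$, and $\chi_j=0$ otherwise.

*Epoch* $k\ge1$ consists of the dates $2^k\le t<2^{k+1}$. For $r<N$, its stage $r$ consists of the dates with

$$m_k^{-r}<(2^{k+1}-t)/2^k\le m_k^{1-r}.$$

Stage $N$ is the remainder. Each stage is thus about $m_k$ times shorter than the one before. Let

$$\eta_k=m_k^{-\max_jA_j},\qquad w_k=(\eta_k/2)^N.$$

Each date is labelled with a test and a sign vector $\xi\in\{-1,1\}^N$. A *cycle* of stage $r$ goes through the $J_r$ tests in a fixed order. For each test it uses each sign vector $\xi$ on exactly

$$w_k^{-1}+\prod_j(\chi_j+\xi_j/\eta_k)\tag{3}$$

dates. This is a non-negative integer. Since some $\chi_j$ is zero, each test takes $2^N/w_k$ dates in all. The cycle is repeated until the stage ends, and the last repetition may be cut short.

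DEFINITION 4 *(Schedules): At date 1 every rule of population $i$ plays $v_{i,0}$. At a date in epoch $k$, rule $x$ plays*

$$y_i^t(x)=f_i+\eta_k\,\xi_i\,(d_i-\chi_if_i).\tag{4}$$

*Here $f_i$ is the value of $f_{i,k}$ at the last register of gene $k$ of $x$, and $d_i$ is computed from the current test and gene $k+1$ of $x$.*

The coordinates of $d_i-\chi_if_i$ sum to zero and lie in $[-1,1]$, while those of $f_i$ are at least $\eta_k$. Hence (4) is a mixed action. The classes $\mathcal L_i$ are algorithmic, and they depend only on the action sets.

The next lemma explains the choice of (3). Bars denote population means, and $\zeta_i^0=0$.

LEMMA 3 *(Payoff over a Cycle): Hold the population distributions fixed during a complete cycle of stage $r$ of epoch $k$. Up to a term common to all rules in $\mathcal L_i$, the average payoff of a rule over the cycle is*

$$\pi_i(f_i,\bar f_{-i})+\frac{w_k}{J_r}\Big[\big\langle\zeta_i^r,h_i^r(\bar\zeta^{r-1})\big\rangle+\big\langle\zeta_i^{r-1},b_i^r(\bar\zeta^r)\big\rangle\Big].\tag{5}$$

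*The registers are those of gene $k+1$, and $b_i^r$ is the linear map*

$$b_i^r(\zeta)[l]=\sum_{j\ne i}\sum_{c\in M_{ij}}\pi_i[c]\,\zeta_j[i,c,l].$$

*Moreover, $b_i^r(z^r)$ is a scalar multiple of $z_i^{r-1}$.*

PROOF: The action $y_j$ in (4) depends on $\xi$ only through $\xi_j$, and

$$\tfrac12\sum_{\xi_j}y_j=f_j,\qquad \tfrac12\sum_{\xi_j}(\chi_j+\xi_j/\eta_k)\,y_j=d_j.$$

The same identities hold for population means. By (3) and multilinearity, the average payoff during one test is therefore

$$\pi_i(f_i,\bar f_{-i})+w_k\,\pi_i(d_i,\bar d_{-i})=\pi_i(f_i,\bar f_{-i})+w_k\,\pi_i[c]\,\phi_i\prod_{j\ne i}\bar\phi_j.$$

Averaging over the tests gives (5). For the last claim, $z_j^r[i,c,l]$ equals $\pi_j[c]\,z_i^{r-1}[l]$ times a factor which does not depend on $c$ or $l$.

Q.E.D.

The bracket in (5) contains neither $f_i$ nor $\bar f_{-i}$. A new gene is therefore tested correctly even when current play is far from equilibrium. This is the source of global stability.

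## 4. Stability Results

### 4.1. Global Stability of the Action Frequencies

We can now state the main result.

THEOREM 1 *(Global Stability): Let the rules be those of Section 3. For every game $\pi$ and every path satisfying Assumptions 1, 2 and 3,*

$$\lim_{t\to\infty}\sum_xP_i^t(x)\,\|y_i^t(x)-q_i^*(\pi)\|=0\qquad\forall\,i.$$

*In particular, $Q^t$ converges to the proper equilibrium $q^*(\pi)$, which does not depend on the path. If $i$ is not a dummy, the total frequency at date $t$ of the rules of length less than $\lfloor\log_2t\rfloor$ tends to zero.*

PROOF: See Appendix B.

The proof follows one gene through its life. Testing in epoch $k-1$ brings the last register of gene $k$ within about $k^{-1/2}$ of the signature. In epoch $k$ that register governs behaviour. Its error then distorts payoffs, and the distortion feeds back into the error. The total amplification is at most $\exp(m_k^C)$, which grows more slowly than any positive power of $k$. The error is therefore still small when the gene is retired.

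### 4.2. Replicator Dynamics and Fictitious Play

DEFINITION 5 *(Thick Distributions): A distribution $P$ on $\mathcal L_i$ is thick if it has finite mean length and, for some $C$, $P(x)\ge\exp(-C(1+|x|)^C)$ for all $x$.*

There are $\exp(O(k\log k))$ rules of length $k$. Drawing a length geometrically, and then a rule of that length uniformly, thus gives a thick distribution. So does mixing an arbitrarily small amount of this distribution into any other with finite mean length.

Let $\bar\Pi_i$ denote the mean payoff in population $i$.

THEOREM 2 *(Classical Dynamics): Take the rules of Section 3, any game $\pi$ and any thick initial distributions. Let $\lambda>0$ and $\beta\in(0,1)$. The action frequencies converge to $q^*(\pi)$ under each of the following.*

*(a) The continuous-time replicator dynamics $\dot P_i(x)=\lambda P_i(x)(\Pi_i(x)-\bar\Pi_i)$, when date $t$ lasts $t^{-\beta}$ units of time.*

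*(b) The discrete replicator dynamics $P_i^{t+1}(x)=P_i^t(x)[1+\lambda t^{-\beta}(\Pi_i^t(x)-\bar\Pi_i^t)]$, when $\lambda$ times the range of payoffs is at most $1/2$.*

*(c) Logit fictitious play, $P_i^t(x)\propto P_i^1(x)\exp\big(t^{-1/2}\sum_{s<t}\Pi_i^s(x)\big)$.*

*(d) Fictitious play with inertia, in which after date $t$ a fraction $1/(2\sqrt t)$ of the population adopts a shortest rule among those with the highest total payoff so far.*

*Different populations may follow different members of (b)–(d). For (d), finite mean length of the initial distribution is enough.*

PROOF: See Appendix C.

### 4.3. Pure Rules

Individual randomization can be dispensed with, at the price of a symmetry requirement on the initial distribution.

Work in continuous time, with date $t$ lasting $t^{-2/3}$ units. Divide each date of epoch $k$ into $k^N$ equal intervals, labelled by $\omega\in\{0,\ldots,k-1\}^N$. A *pure rule* is a pair $(x,\psi)$. Here $x\in\mathcal L_i$, and $\psi$ is a sequence of phases $\psi_k\in\{0,\ldots,k-1\}$ with $\psi_k=0$ for $k>|x|$. In interval $\omega$ the rule plays the action which lies at quantile

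$$\frac{((\omega_i+\psi_k)\bmod k)+1/2}{k}$$

of $y_i^t(x)$, for a fixed ordering of $\mathcal A_i$. At date 1 it plays the first action.

THEOREM 3 *(Pure Rules): Suppose that initially $x$ has a thick distribution in each population and that, given $x$, the phases $\psi_1,\ldots,\psi_{|x|}$ are independent and uniform. In every game $\pi$ without dummies, the action frequencies converge to $q^*(\pi)$ under the continuous-time replicator dynamics on pure rules.*

PROOF: See Appendix C.

## 5. The Limit Points of the Population Frequencies

Anderlini and Sabourian look for a population which settles down, although its behaviour may not. Theorem 1 gives the reverse. Behaviour settles down while, dummies apart, every rule is eventually displaced. For stability under all paths satisfying Assumptions 1 and 2, some such turnover is necessary.

Call a game *simple* if it has no dummy and has a unique Nash equilibrium.

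THEOREM 4 *(Necessity of Turnover): Let $\mathcal K_1,\ldots,\mathcal K_N$ be any classes of blind rules. Suppose that in every simple game the action frequencies converge to the equilibrium along every path satisfying Assumptions 1 and 2. Then, for each $i$:*

*(a) The class $\mathcal K_i$ is infinite.*

*(b) There is a countable set $\mathcal E_i\subset\Delta_i$ with the following property. In any simple game whose equilibrium has $q_i\notin\mathcal E_i$, every such path has $\liminf_tP_i^t(x)=0$ for every $x$. In particular, $P_i^t$ does not converge to a probability distribution.*

PROOF: See Appendix C.

## 6. Concluding Remarks

### 6.1. The Scope of the Results

Theorem 1 is a possibility result. The class of rules is engineered, and we make no claim about populations which contain rules from outside it. The oscillations in (4) vanish only as a power of $1/\log\log\log t$. The choice of $q^*(\pi)$ among several equilibria is built into the class, and other choices could have been made.

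We also use the fact that selection is asymptotically linear in payoffs. Our assumptions do not cover arbitrary monotonic dynamics, or the discrete replicator dynamics with constant intensity. In this respect the framework of Anderlini and Sabourian, which admits any computable selection dynamics, is wider.

### 6.2. The Role of Smart Types

A class which works in every environment cannot be obtained by listing smart types. The following confirms the conjecture in Section 4.3 of Anderlini and Sabourian (1995), and uses their terminology.

REMARK 1 *(No List of Smart Types): No recursively enumerable set of allowable machines for population 1 contains a smart type for every vector of computable overall dynamics.*

PROOF: Let $x_0,x_1,\ldots$ enumerate the set, and let types be told only the date. Pay player 1 one unit if the number of his action matches that of player 2, and nothing otherwise. Take the replicator dynamics with one type in each population and no later births or deaths. At date $t$, the type of population 2 plays action 2 if $x_t$ plays action 1 at that date, and action 1 otherwise. All other types are constant. This system is computable. The action which maximizes growth in population 1 at date $t$ differs from that of $x_t$. Hence no $x_t$ is smart for it.

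Q.E.D.

There is a further difficulty with simulation. The smart type of their Lemma 1 computes the current action frequencies, and once it has been born these include its own current action. Our rules simulate nothing, so that no such circularity arises. Computability is a property of the rules and places no restriction on their environment.

## APPENDIX A

A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. It is semi-algebraic *over the rationals* if the coefficients can be taken rational. The same terms apply to a function through its graph. The results below can be found in Bochnak, Coste and Roy (1998, Chs. 2 and 5) and van den Dries (1998, Chs. 2–4 and 7). The effective part of Theorem A.1 is due to Tarski (1951).

THEOREM A.1 *(Tarski–Seidenberg): A set defined by a first-order formula in the ordered field of reals is semi-algebraic, and is so over the rationals if the constants are rational. Sentences with algebraic constants are decidable. If a formula with algebraic constants defines a single point, its coordinates are algebraic and can be computed from the formula.*

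THEOREM A.2 *(One Variable): If $g:(0,1/2]\to\mathbb R$ is semi-algebraic, then $|g(\alpha)|\le\alpha^{-C}$ for some $C$ and all small $\alpha$. If $g$ is also bounded, it has a limit as $\alpha\to0$.*

THEOREM A.3 *(Cells): The domain of a semi-algebraic function is a finite disjoint union of semi-algebraic $C^1$ submanifolds, on each of which the function is $C^1$. If $Z$ is semi-algebraic and non-empty, then $\dim(\mathrm{cl}\,Z\setminus Z)<\dim Z$.*

## APPENDIX B

PROOF OF LEMMA 1: Draw an arrow from $j$ to $i$ when $j$ influences $i$. Treat the strongly connected components of this graph in an order in which upstream components come first. Given the choices made upstream, the incentives within a component do not depend on the remaining players. The game among its members, confined to the polytopes $\Delta_i(\alpha)$, has a non-empty compact set of equilibria. Choose the lexicographically least one. This defines $q$ and gives (a). There are finitely many graphs, so $q$ is semi-algebraic over the rationals by Theorem A.1.

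Let $\hat\theta_j=\theta_j/\|\theta_j\|$, with $\hat\theta_j=0$ for a dummy. By construction, $q_i$ is determined by $\alpha$ and the vectors $\hat\theta_j$ of the players $j$ who have a path to $i$, including $i$ himself.

For $r\geq 1$, the first block of $z_i^r$ determines $\hat\theta_i$, and hence determines who influences $i$. If $j$ influences $i$, the block of $j$ is the tensor product of a non-zero subvector of the first block with $z_j^{r-1}$. It therefore determines $z_j^{r-1}$. By induction, $z_i^r$ determines the players with a path to $i$ of length at most $r-1$, together with their vectors $\hat\theta_j$. Taking $r=N$ gives (b).

The limit in (c) exists by Theorem A.2. Suppose that action $a$ earns strictly less than $a'$ against $q_{-i}(\pi,\alpha)$. Every optimal vertex of $\Delta_i(\alpha)$ then gives $a$ at most $\alpha$ times the probability of $a'$, since otherwise exchanging the two would be profitable. The same is true of $q_i(\pi,\alpha)$, which is a mixture of optimal vertices. Thus $q(\pi,\alpha)$ is $\alpha$-proper, and its limit is proper in the sense of Myerson (1978).

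Q.E.D.

PROOF OF LEMMA 2: Fix $i$. Put $F(z,\alpha)=q_i(\pi,\alpha)$ if $\alpha\in(0,1/2]$ and $z$ is the signature of some game $\pi$ for population $i$. Put $F=0$ elsewhere on $Y_0=\mathcal X_i^N\times\mathbb R$. By Lemma 1 and Theorem A.1, $F$ is well defined and semi-algebraic over the rationals.

Let $Y_{l+1}$ be the set of points of $Y_l$ which have no neighbourhood in $Y_l$ on which $F$ is Lipschitz. These sets are closed and semi-algebraic over the rationals. Apply Theorem A.3 to the restriction of $F$ to $Y_l$. A point which lies in one cell, and in the closure of no other, is not in $Y_{l+1}$. Hence the dimension falls at each step, and $Y_l$ is eventually empty.

For $p\in Y_l\setminus Y_{l+1}$, consider the numbers $\Lambda\ge1$ such that $\mathrm{dist}(p,Y_{l+1})>1/\Lambda$ and

$$\|F(p')-F(p)\|\le\Lambda\|p'-p\|\qquad\forall\,p'\in Y_l\text{ with }\|p'-p\|\le1/\Lambda.$$

They form a non-empty half-line. Let $\Lambda(p)$ be its infimum plus one. This is a semi-algebraic function of $p$.

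Given $\zeta$ and $k$, take the largest $l$ for which $(\zeta,1/m_k)$ is within $k^{-1/8}$ of $Y_l$. Let $p'$ be the lexicographically least nearest point of $Y_l$. Define $f_{i,k}(\zeta)$ as the Euclidean projection of $F(p')$ on $\Delta_i(1/m_k)$. By Theorem A.1 this is computable for rational $\zeta$.

Now fix $\pi$ and let $p=(z_i^N,1/m_k)$. By Theorem A.2, $\Lambda(p)\le m_k^C$ for large $k$. Hence $2k^{-1/8}\le1/\Lambda(p)$ for large $k$. If $\|\zeta-z_i^N\|\le k^{-1/8}$, the index chosen above is therefore the one with $p\in Y_l\setminus Y_{l+1}$, and

$$\|p'-p\|\le2\|\zeta-z_i^N\|\le1/\Lambda(p).$$

It follows that $\|F(p')-F(p)\|\le2\Lambda(p)\|\zeta-z_i^N\|$. Since $F(p)\in\Delta_i(1/m_k)$, projection does not increase this distance.

Q.E.D.

For the rest of this appendix, fix a game and a path satisfying Assumptions 1–3. The letter $C$ denotes positive constants which may change from line to line but do not depend on $k$, on the date or on the rule. All statements are for sufficiently large $k$.

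We follow gene $k$. Write $n=2^k$, $m=m_k$ and $w=w_{k-1}$, and now write $f_i$ for the function $f_{i,k}$. Let $\zeta_i^r$ be register $r$ of gene $k$, and let $\mathrm E^t$ denote the population mean at date $t$. Put

$$\bar\zeta_i^{r,t}=\mathrm E^t\zeta_i^r,\qquad\bar f_i^t=\mathrm E^tf_i(\zeta_i^N),\qquad\rho_i^{r,t}=\big(\mathrm E^t\|\zeta_i^r-z_i^r\|^2\big)^{1/2}.$$

Note that $\|\bar\zeta_i^{r,t}-z_i^r\|\le\rho_i^{r,t}$. Rounding towards zero shows that every point of the unit ball is within $C/k$ of a possible value of the register.

If $i$ is a dummy, Assumption 3 implies that gene $k$ is blank with probability at least $1-C/k$. Since then $z_i^r=0$, and since (2) applies at $\zeta=0$, we have for dummies

$$\|\bar\zeta_i^{r,t}-z_i^r\|\le C/k,\qquad\mathrm E^t\|f_i(\zeta_i^N)-q_i(\pi,1/m)\|\le C/k.\tag{B.1}$$

Let $I_r$ be stage $r$ of epoch $k-1$, with $I_{N+1}=\emptyset$, and let $L_r=w\,\#I_r/n$. Then

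$$m^{-C}\le L_r\le 1\quad(1\le r\le N),\qquad L_r\le CL_{r-1}/m\quad(2\le r\le N).\tag{B.2}$$

For $n/2\le s<2n$ put $\mu_i^s=s^{-\beta_i}/n^{1-\beta_i}$, which lies between $1/(2n)$ and $2/n$. For $s\in I_r$ put $\nu_i^s=\mu_i^sw/J_r$. Define

$$H_i^{r,t}=\sum_{s\in I_r,\ s<t}\nu_i^s\,h_i^r(\bar\zeta^{r-1,s})+\sum_{s\in I_{r+1},\ s<t}\nu_i^s\,b_i^{r+1}(\bar\zeta^{r+1,s}).\tag{B.3}$$

Clearly $\|H_i^{r,t}\|\le C$. The *score* of a value $\zeta$ of register $r<N$ is $S_i^{r,t}(\zeta)=\langle\zeta,H_i^{r,t}\rangle$. For the last register it is

$$S_i^{N,t}(\zeta)=\langle\zeta,H_i^{N,t}\rangle+\sum_{n\le s<t}\mu_i^s\,\pi_i\big(f_i(\zeta),\bar f_{-i}^s\big).$$

LEMMA B.1: *There is a $\delta=m^C/k$ such that, for all $i$ and $r$, all $n/2\le t<2n$ and every possible value $\zeta'$ of the register,*

$$S_i^{r,t}(\zeta')-\mathrm E^tS_i^{r,t}(\zeta_i^r)\le\delta.$$

PROOF: Given $x$, let $x'\in\mathcal L_i$ be the rule obtained by setting register $r$ of gene $k$ to $\zeta'$. The two rules act alike outside epochs $k-1$ and $k$.

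A cycle in these epochs has at most $m^C$ dates. During a cycle the distributions change by at most $m^C/k$, by Assumption 1, and $\mu_i^s$ changes by a proportion of at most $m^C/n$. On each complete cycle we may thus freeze the distributions and the weights, apply Lemma 3, and restore them. The total error, in units of $n^{1-\beta_i}$, is at most $m^C/k$. At most $2N+1$ of these cycles are incomplete at $t$, and they contribute at most $m^C/n$.

In epoch $k-1$ the first term of (5) is the same for $x$ and $x'$. In epoch $k$ the bracket is the same. Hence, uniformly in $x$,

$$\left|\frac{U_i^t(x')-U_i^t(x)}{n^{1-\beta_i}}-\Big(S_i^{r,t}(\zeta')-S_i^{r,t}(\zeta_i^r)\Big)\right|\le\frac{m^C}{k}.$$

By Assumption 2, the mean of the fraction on the left under $P_i^t$ is at most $C/k$.

Q.E.D.

LEMMA B.2: *Suppose that $i$ is not a dummy, that $t$ is in epoch $k-1$, and that $H_i^{r,t}=\ell z_i^r+R$ with $\ell>0$. Then*

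$$\rho_i^{r,t}\le2\|R\|/\ell+2\sqrt{\delta/\ell}.$$

PROOF: Drop the indices. In this epoch all scores are linear. Lemma B.1, with $\zeta'$ within $C/k$ of $z$, gives $\mathrm E\langle H,z-\zeta\rangle\le2\delta$. Since $\|z\|=1$ and $\|\zeta\|\le1$,

$$\langle z,z-\zeta\rangle\ge\tfrac12\|\zeta-z\|^2.\tag{B.4}$$

Thus $\ell\rho^2/2\le2\delta+\|R\|\rho$, which implies the claim.

Q.E.D.

LEMMA B.3: *Let $1\le r\le N$, and suppose that $i$ is not a dummy. At the first date $t$ after $I_r$,*

$$H_i^{r,t}=\ell z_i^r+R\quad\text{with}\quad\ell\ge L_r/C,\quad\|R\|\le m^Ck^{-1/2}.$$

PROOF: For $r=1$ this holds with $R=0$, because $h_i^1=\theta_i$. Let $r\ge2$, assume the claim for $r-1$, and put

$$e=\max_j\max_{s\in I_r}\|\bar\zeta_j^{r-1,s}-z_j^{r-1}\|.$$

We first bound the error of the receiving registers in terms of $e$. For $s\in I_r$ we have $\|h_i^r(\bar\zeta^{r-1,s})-h_i^r(z^{r-1})\|\le Ce$. Suppose that $i$ is not a dummy. Immediately after $\tau\ge1$ dates of $I_r$, equation (B.3) gives

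$$H_i^{r,t}=\ell z_i^r+R\quad\text{with}\quad\ell\ge\frac{w\tau}{Cn},\quad\|R\|\le Ce\,\ell.\tag{B.5}$$

By Lemma B.2, the error $\|\bar\zeta_i^{r,t}-z_i^r\|$ at such a date $t\in I_r$ is at most $Ce+C\sqrt{\delta n/(w\tau)}$. At the first date of $I_r$ it is at most 2. For dummies we use (B.1). Summing over $\tau$,

$$\frac wn\sum_{s\in I_r}\max_i\|\bar\zeta_i^{r,s}-z_i^r\|\le CeL_r+C\sqrt\delta.\tag{B.6}$$

We next bound the effect on the sending registers. Suppose that $j$ is not a dummy, and let $t\in I_r$. By Lemma 3, $b_j^r(z^r)$ is a multiple of $z_j^{r-1}$. The induction hypothesis, (B.3) and (B.6) therefore give $H_j^{r-1,t}=\ell'z_j^{r-1}+R'$ with

$$\ell'\ge L_{r-1}/C-CL_r,\qquad\|R'\|\le m^Ck^{-1/2}+CeL_r.$$

By (B.2), $\ell'\ge L_{r-1}/C$ for a new constant $C$. Lemma B.2 and (B.2), together with (B.1) for dummies, now yield

$$e\le Ce/m+m^Ck^{-1/2}.$$

Since $m\to\infty$, it follows that $e\le m^Ck^{-1/2}$. Taking $\tau=\#I_r$ in (B.5) completes the induction.

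Q.E.D.

PROOF OF THEOREM 1: Let $q=q(\pi,1/m)$. For $n\le t<2n$ define

$$g_i^t=\mathrm E^t\|f_i(\zeta_i^N)-q_i\|,\qquad B^t=\frac1n\sum_{n\le s<t}\sum_jg_j^s.$$

Fix such a $t$ and a player $i$ who is not a dummy. Write $z=z_i^N$ and $\rho=\rho_i^{N,t}$. The vector $H=H_i^{N,t}$ is constant during epoch $k$. By Lemma B.3 and (B.2), it equals $\ell z+R$ with $\ell\ge m^{-C}$ and $\|R\|\le m^Ck^{-1/2}$.

Up to a term independent of $\zeta$, the score $S_i^{N,t}(\zeta)$ is

$$T(\zeta)=\langle\zeta-z,H\rangle+\sum_{n\le s<t}\mu_i^s\,\pi_i\big(f_i(\zeta)-q_i,\bar f_{-i}^s\big).$$

If $\zeta'$ is within $C/k$ of $z$, then (2) gives $T(\zeta')\ge-m^C/k$. By Lemma B.1,

$$\mathrm E^tT(\zeta_i^N)\ge-m^C/k.\tag{B.7}$$

On the other hand, $f_i(\zeta)\in\Delta_i(1/m)$, so Lemma 1(a) gives $\pi_i(f_i(\zeta)-q_i,q_{-i})\le0$. Also $\|\bar f_j^s-q_j\|\le g_j^s$. Using (B.4), we obtain for every $\zeta$ in the unit ball

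$$T(\zeta)\le-\frac\ell2\|\zeta-z\|^2+\|R\|\,\|\zeta-z\|+CB^t\|f_i(\zeta)-q_i\|.\tag{B.8}$$

Where (2) does not apply, $\|f_i(\zeta)-q_i\|\le2\le2k^{1/4}\|\zeta-z\|^2$. Therefore

$$g_i^t\le m^C\rho+2k^{1/4}\rho^2.\tag{B.9}$$

Combining (B.7), (B.8) and (B.9),

$$\frac\ell2\rho^2\le\frac{m^C}k+m^C\big(k^{-1/2}+B^t\big)\rho+CB^tk^{1/4}\rho^2.$$

Suppose that $B^t\le k^{-1/3}$. The last term is then at most $\ell\rho^2/4$, and so

$$\rho\le m^C\big(k^{-1/2}+B^t\big).\tag{B.10}$$

In particular $k^{1/4}\rho\le1$. By (B.9), and by (B.1) for dummies, there is a constant $C_0$, independent of $k$ and $t$, such that

$$B^t\le k^{-1/3}\ \Longrightarrow\ \sum_ig_i^t\le m^{C_0}\big(k^{-1/2}+B^t\big).\tag{B.11}$$

We have $B^n=0$. As long as the premise of (B.11) holds, $k^{-1/2}+B^t$ grows by a factor of at most $1+m^{C_0}/n$ per date. The epoch has $n$ dates, and $k^{-1/2}\exp(m^{C_0})\le k^{-1/3}$ because $m=O(\log\log k)$. By induction on $t$, the premise holds throughout the epoch.

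It follows that $g_i^t\le2m^{C_0}k^{-1/3}$ at every date of epoch $k$. By (4), each rule's action is within $C\eta_k$ of $f_i(\zeta_i^N)$. By Lemma 1(c), $q(\pi,1/m_k)\to q^*(\pi)$. This proves convergence.

Finally, a rule of length less than $k$ has $\zeta_i^N=0$. If $i$ is not a dummy, this is at distance 1 from $z$. The frequency of such rules is thus at most $\rho^2$, which tends to zero by (B.10).

Q.E.D.

## APPENDIX C

LEMMA C.1: *Let $P_i^1$ be thick. Suppose that, at a date $t\ge2$,*

$$P_i^t(x)\propto P_i^1(x)\exp\big(\kappa U_i^t(x)+D(x)\big)$$

*with $\kappa>0$. Then the mean shortfall is at most $\big(C(\log t)^C+2\sup_x|D(x)|\big)/\kappa$, where $C$ depends only on $P_i^1$.*

PROOF: The record $U_i^t(x)$ depends only on the genes in positions up to $\log_2t+1$. It therefore has a maximizer $x^*$ of at most that length. Put $K=-\log P_i^1(x^*)+2\sup|D|$. Comparing the frequencies of $x$ and $x^*$, and using $P_i^t(x^*)\le1$,

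$$P_i^t(x)\exp\big(\kappa[U_i^t(x^*)-U_i^t(x)]\big)\le P_i^1(x)\,e^K.$$

Sum over $x$, and apply Jensen's inequality and Definition 5.

Q.E.D.

PROOF OF THEOREM 2: We verify Assumptions 1–3.

In (a), let $P^t$ be the state at the start of date $t$. In both (a) and (b) the state moves by $O(t^{-\beta})$ during that date, which gives Assumption 1. The change in $\log P_i(x)$ is $\lambda t^{-\beta}\Pi_i^t(x)$, plus a term common to all rules, plus a uniform error $O(t^{-2\beta})$. Lemma C.1 applies with $\beta_i=\beta$, $\kappa=\lambda$ and

$$\sup|D|=O\Big(\sum_{s<t}s^{-2\beta}\Big)=O\big(t^{1-\beta}/\log t\big).$$

This gives Assumption 2. In (a), convergence at the starts of dates implies convergence at all times.

In (c), take $\beta_i=0$, $\kappa=t^{-1/2}$ and $D=0$ in Lemma C.1. The exponent changes by $O(t^{-1/2})$ per date, uniformly in $x$, which gives Assumption 1.

In (d), Assumption 1 is immediate. Take $\beta_i=0$ and let $V$ be the range of payoffs. The mean shortfall $\sigma_t$ satisfies $\sigma_1=0$ and

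$$\sigma_{t+1}\le\Big(1-\frac1{2\sqrt t}\Big)(\sigma_t+V).$$

By induction, $\sigma_t\le2V\sqrt t$.

A dummy population does not move in (a)–(c), and in (d) it moves towards the rule of length zero. Hence Assumption 3 holds.

Q.E.D.

PROOF OF THEOREM 3: Let $[y]$ be the distribution of the actions at the $k$ quantiles of $y$ used in epoch $k$. Then $\|[y]-y\|=O(1/k)$. For any profile of pure rules, the average payoff over the labels $\omega$ of a date is $\pi_i([y_1],\ldots,[y_N])$, whatever the phases.

The state moves by $O(t^{-2/3})$ during date $t$. The payoff of $(x,\psi)$, integrated over that date, therefore equals a quantity independent of $\psi$, plus a uniform error $O(t^{-4/3})$. This quantity is $t^{-2/3}(\Pi_i^t(x)+O(1/k))$, where $\Pi_i^t$ is computed from the marginal distributions of $x$ at the start of the date.

These marginals thus satisfy Assumption 1. They also satisfy the hypothesis of Lemma C.1 with $\beta_i=2/3$, $\kappa=\lambda$ and $\sup|D|=O(t^{1/3}/\log t)$. Theorem 1 applies to them. In particular, the frequency of $|x|<k$ during epoch $k$ tends to zero.

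Two pure rules with $|x|\ge k$ which differ only in $\psi_k$ have equal frequencies when epoch $k$ begins. At any time during the epoch, the logarithm of the ratio of their frequencies is

$$O\Big(2^{-2k/3}+\sum_{s\ge2^k}s^{-4/3}\Big)=o(1).$$

Given $x$, the phase $\psi_k$ is therefore uniform up to a factor $1+o(1)$, uniformly in $x$. At every instant the action frequencies are then within $o(1)$ of the population mean of $[y_i^t(x)]$, which tends to $q_i^*(\pi)$.

Q.E.D.

PROOF OF THEOREM 4: Fix a simple game with equilibrium $q$, a path satisfying Assumptions 1 and 2, and an $\varepsilon>0$. We claim that, for all large $t$,

$$P_i^t(x)\ge\varepsilon\ \Longrightarrow\ \|y_i^t(x)-q_i\|<\varepsilon.\tag{C.1}$$

Suppose instead that (C.1) fails at dates $t_l\to\infty$ for rules $x_l$. We may assume that $t_1$ is large and that $t_{l+1}\ge t_l^2$. At dates with $|t-t_l|<\log t_l$, replace $P_i^t$ by its mixture with the point mass at $x_l$, giving the latter weight $1-|t-t_l|/\log t_l$. Leave everything else unchanged.

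The new path satisfies Assumption 1. Only $O(\log t)$ dates before $t$ are altered, so every record changes by $O(\log t)$. At $t_l$, the shortfall of $x_l$ from the best record is at most $1/\varepsilon$ times the original mean shortfall. It changes by $O(\log t_l)$ over the altered dates near $t_l$. Hence the new path satisfies Assumption 2. Its action frequencies in population $i$ at $t_l$ are $y_i^{t_l}(x_l)$, which do not converge to $q_i$. This contradiction proves (C.1).

For (b), let $\mathcal E_i$ be the set of limits of those schedules in $\mathcal K_i$ which converge. If $\liminf_tP_i^t(x)>0$, then (C.1) gives $y_i^t(x)\to q_i$, so that $q_i\in\mathcal E_i$.

For (a), suppose that $\mathcal K_i$ has only $K$ rules. There are $K+1$ simple games with different values of $q_i$. To see this, let $i$ and one other player play asymmetric versions of matching pennies, make their other actions strictly dominated, and give each remaining player a strictly dominant action.

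In each of these games, fictitious play with inertia provides a path satisfying Assumptions 1 and 2, as in the proof of Theorem 2. If no best rule exists, we use one whose record is within 1 of the supremum, which affects only the constant. By (C.1), the action of a most frequent rule of $\mathcal K_i$ tends to the corresponding $q_i$. At a sufficiently late date, $K$ rules would then take $K+1$ different actions.

Q.E.D.
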